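\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}[1]{\mathrm{P}[#1]}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\as}{\mathrm{as}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\defeq}{\triangleq}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Boolean Functions of Independent Inputs:\\ Sharp Bounds Relating Determinative Power and Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
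Suppose that a group of inputs to a node of a Boolean network reveals $M$ bits about the state of that node. How sensitive must the node be to perturbations of this group? For independent inputs, Heckel, Schober, and Bossert showed that the sensitivity, multiplied by the largest variance of an input in the group, is at least $M$ minus an error term depending on the output variance. We find the best possible lower bound on this product in terms of $M$ and the output variance. It holds for every product distribution, and it is attained at every admissible pair of values by a function of two suitably biased inputs. When the input biases are held fixed, a further logarithmic factor appears. Let the inputs in the group have a common bias $p\le 1/2$, let the other biases be free, and let $\mu$ be the probability of the rarer output. We determine the least possible sensitivity up to absolute constant factors for all $M$ below the output entropy, and show that it is asymptotic to
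$(1-\mu)M\log(1/M)/(p\log(1/p)\log(1/\mu))$ as $M\to0$. Finally, we express the exact trade-off as an optimization over four real parameters, for all functions if $p=1/2$, and for functions that are increasing in the inputs of the group if $p$ is arbitrary.
\end{abstract}

\section{Introduction}

In a Boolean network (BN), each node computes a Boolean function of the states of other nodes. Since the work of Kauffman \cite{kauffman}, such networks have served as models of gene regulation. Two properties of a node $f$ with random input $\X$ compete with each other. The node should respond to a given set $A$ of regulators, and it should tolerate errors in their states. The first property is measured by the mutual information $\MI(f(\X);\X_A)$, called the \emph{determinative power} of $A$. The second is measured by the average sensitivity $I_A(f)$, the expected number of inputs in $A$ whose flip changes the output.

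Heckel, Schober, and Bossert \cite[Theorem 3]{hsb} related the two quantities. For independent inputs with variances $\sigma_i^2$, they proved
\begin{equation}\label{eq:hsb}
I_A(f)\ \ge\ \min_{i\in A}\frac1{\sigma_i^2}\,\Big(\MI(f(\X);\X_A)-\Psi(\Var(f(\X)))\Big),
\qquad \Psi(x)\defeq x^{1/\ln4}-x .
\end{equation}
The error term is small in absolute terms, but it can exceed the mutual information. For a sufficiently biased function it exceeds the entire entropy of the output, and then \eqref{eq:hsb} gives no information about any set $A$. The entropy formula for influences in \cite[Theorem 4]{hsb}, combined with the chain rule, gives a second linear bound,
\begin{equation}\label{eq:chain}
\sum_{i\in A}H(X_i)\,I_i(f)\ \ge\ \MI(f(\X);\X_A).
\end{equation}
As we will see, both bounds miss the true trade-off by unbounded factors.

Matache and Matache \cite{matache} took up determinative power without the assumption of independence and strengthened \eqref{eq:hsb} in a special case; see also \cite{pentzien}. Klotz et al.\ \cite{klotz} showed that canalizing functions maximize the mutual information with a single input at a given output bias, with no constraint on the sensitivity. If $A$ contains all inputs, the mutual information is the entropy of the output, and our question becomes the edge-isoperimetric problem. For uniform inputs, that problem was solved by Harper, Lindsey, Bernstein, and Hart (see \cite{harper,hart}, and \cite{coban} for its role in BNs). For increasing functions of equally biased inputs, it was solved by Ellis, Keller, and Lifshitz \cite{ekl}. For general $A$ and fixed input and output biases, Talagrand's inequality for real-valued functions \cite[Theorem 1.5]{talagrand} can be used to gain a logarithmic factor in \eqref{eq:chain}, with an unspecified constant. The recently proved Courtade--Kumar conjecture \cite{chen,ky,mahdavifar} addresses a different question: there, a noisy copy of all inputs is observed, and the sensitivity is not prescribed.

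\subsection{Contributions}

Throughout, the inputs are independent. We first find the largest function of the mutual information and the output variance that can replace the bracket in \eqref{eq:hsb}, and we identify the nontrivial cases of equality (Theorem~\ref{th:opt}). In particular, the additive error can be replaced by a multiplicative one.

The functions attaining this bound have input biases adapted to the amount of information. We therefore prove a second inequality, again for every product distribution, which gains a factor logarithmic in the mutual information and has the optimal leading constant (Theorem~\ref{th:log}). If the inputs in $A$ share one bias and the other biases are free, the two inequalities together give the least possible sensitivity up to absolute constants, uniformly in the input bias, the output bias, and the information. They also give its exact asymptotics for small information (Theorem~\ref{th:order}).

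Finally, we determine the trade-off exactly if the inputs in $A$ are uniform, or if they share one bias and the function is increasing in them (Theorem~\ref{th:exact}). This extends the edge-isoperimetric theorems mentioned above, on which it relies, from the set of all inputs to subsets.

\subsection{Outline}

Section~\ref{sec:prel} fixes notation and describes a function through its restrictions. Section~\ref{sec:mi} contains the two inequalities for product distributions. Section~\ref{sec:iid} treats inputs with a common bias. The longer proofs are collected in the appendices.

\section{Preliminaries}\label{sec:prel}

\subsection{Notation}

Let $f\colon\{-1,+1\}^n\to\{-1,+1\}$ be nonconstant. The vector $\X$ is product distributed, with $p_i\defeq\PR{X_i=1}\in(0,1)$ and $\sigma_i^2=4p_i(1-p_i)$. For a nonempty set $A\subseteq[n]$ with complement $\bar A$, we write
\[
\mu\defeq\PR{f(\X)=1},\qquad M\defeq\MI(f(\X);\X_A).
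\]
Replacing $f$ by $-f$ affects neither information nor influences, so the assumption $\mu\le1/2$ in Theorems~\ref{th:opt}--\ref{th:order} is no restriction. We write $\log$ for the logarithm to base $2$ and $h$ for the binary entropy function. Thus $0\le M\le h(\mu)$ and $\Var(f(\X))=4\mu(1-\mu)$. In logical expressions, $+1$ stands for true.

The function
\[
\kappa(b)\defeq\frac{\ln(1/b)}{1-b}=\int_0^1\frac{ds}{b+s(1-b)},\qquad 0<b<1,
\]
is strictly decreasing, with $\kappa(1/2)=\ln4$. Comparing $\kappa(b)$ and $\kappa(1-b)$ gives
\begin{equation}\label{eq:elem}
(1-b)\log\frac1{1-b}<b\log\frac1b\qquad\text{for }0<b<\tfrac12 .
\end{equation}

\subsection{Influence and the Fourier spectrum}

The influence of input $i$ is $I_i(f)\defeq\PR{f(\X)\ne f(\X\oplus e_i)}$, where $\oplus\, e_i$ flips coordinate $i$, and $I_A(f)\defeq\sum_{i\in A}I_i(f)$. For a subset $B$ of a cube, $I_i(B)$ is the influence on its indicator, and $\as(B)\defeq\sum_iI_i(B)$.

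Let $\hat f(S)$ be the coefficients of $f$ in the orthonormal basis $\Phi_S(\x)=\prod_{i\in S}(x_i-\E X_i)/\sigma_i$. We use two standard identities \cite[Proposition 1 and Lemma 1]{hsb}:
\begin{equation}\label{eq:fourier}
\sigma_i^2I_i(f)=\sum_{S\ni i}\hat f(S)^2,\qquad
\E[f(\X)\mid\X_{\bar A}]=\sum_{S\subseteq\bar A}\hat f(S)\Phi_S(\X).
\end{equation}

\subsection{Restrictions}

Write $\Y\defeq\X_{\bar A}$. Each value $\y$ of $\Y$ defines a \emph{section} $B_\y\defeq\{\x_A\colon f(\x_A,\y)=1\}$. We work with the two random variables
\[
q\defeq\PR{f(\X)=1\mid\X_A},\qquad \alpha\defeq\PR{f(\X)=1\mid\Y}.
\]
Both have mean $\mu$, and $\alpha$ is the probability of the section $B_\Y$. Since $\X_A$ and $\Y$ are independent,
\begin{equation}\label{eq:sections}
q=\E_\Y[\one_{B_\Y}(\X_A)],\qquad I_i(f)=\E_\Y[I_i(B_\Y)]\quad(i\in A).
\end{equation}
The information $M=h(\mu)-\E[h(q)]$ is determined by $q$, whereas isoperimetric inequalities bound the influences in terms of $\alpha$. The next lemma connects the two. It is the necessary condition of Lorentz \cite{lorentz} on the marginals of a set, known for matrices as the Gale--Ryser condition, applied to the entropy.

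\begin{lemma}\label{le:rearr}
Let $\gamma(u)\defeq\PR{\alpha>u}$ for $0\le u<1$. Then
\[
H(f(\X)\mid\X_A)\ \ge\ \int_0^1h(\gamma(u))\,du ,
\]
with equality if the sections are nested.
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:rearr}.
\end{proof}

\section{Mutual information and average sensitivity}\label{sec:mi}

\subsection{The optimal inequality}

We begin with the example that turns out to be extremal. Let $f(\x)=f_1(\x_A)\vee f_2(\x_{\bar A})$, and let $b\defeq\PR{f_1=1}$. Then $\PR{f_2=1}=(\mu-b)/(1-b)$, and $f$ is the output of a Z-channel with input $f_1$. With
\[
Z_\mu(b)\defeq h(\mu)-(1-b)\,h\!\left(\frac{\mu-b}{1-b}\right),\qquad 0\le b\le\mu,
\]
we obtain
\begin{equation}\label{eq:or}
M=Z_\mu(b),\qquad \E[\alpha(1-\alpha)]=(1-\mu)b,\qquad I_i(f)=\frac{1-\mu}{1-b}\,I_i(f_1)\quad(i\in A).
\end{equation}
Since $Z_\mu'(b)=\log\frac{1-b}{\mu-b}$, the function $Z_\mu$ is a strictly convex increasing bijection from $[0,\mu]$ onto $[0,h(\mu)]$. Comparing it with its chord and with its tangent at zero gives
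\begin{equation}\label{eq:zbounds}
\frac{\mu M}{h(\mu)}\ \le\ Z_\mu^{-1}(M)\ \le\ \frac{M}{\log(1/\mu)} .
\end{equation}

\begin{theorem}\label{th:opt}
Let $\X$ be product distributed, and let $f$ be a Boolean function with $0<\mu\le1/2$. Then
\begin{equation}\label{eq:opt}
\sum_{i\in A}\sigma_i^2I_i(f)\ \ge\ \sum_{S\colon S\cap A\ne\emptyset}\hat f(S)^2\ \ge\ 4(1-\mu)\,Z_\mu^{-1}(M).
\end{equation}
Suppose that $0<M<h(\mu)$. The second inequality is an equality if and only if $f=f_1(\x_A)\vee f_2(\x_{\bar A})$ for some Boolean functions $f_1,f_2$, or $\mu=1/2$ and $-f$ has this form. Both inequalities are equalities if and only if, in addition, $f_1=\pm x_i$ for some $i\in A$.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:opt}.
\end{proof}

The relation to \eqref{eq:hsb} is as follows. Note that the variance $V\defeq4\mu(1-\mu)$ determines $\mu\le1/2$.

\begin{corollary}\label{co:hsb}
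Under the assumptions of Theorem~\ref{th:opt},
\[
I_A(f)\,\max_{i\in A}\sigma_i^2\ \ge\ 4(1-\mu)Z_\mu^{-1}(M)\ \ge\ \frac{V}{h(\mu)}\,M\ \ge\ M-\Psi(V).
\]
The second inequality is strict if $0<M<h(\mu)$. For every $\mu\in(0,1/2]$ and every $M\in[0,h(\mu)]$, the first is an equality for some function of two inputs and some product distribution.
\end{corollary}
\begin{proof}
The first two inequalities follow from \eqref{eq:opt} and \eqref{eq:zbounds}, and strictness from the strict convexity of $Z_\mu$. For the third, use $V\le h(\mu)\le V^{1/\ln4}$ \cite[Theorem 1.2]{topsoe} and $M\le h(\mu)$ to get
$M(1-V/h(\mu))\le h(\mu)-V\le\Psi(V)$.

For equality take $A=\{1\}$. If $0<M<h(\mu)$, let $f=x_1\vee x_2$, $p_1=Z_\mu^{-1}(M)$, and $p_2=(\mu-p_1)/(1-p_1)$, and apply \eqref{eq:or}. For $M=0$ and $M=h(\mu)$, take $f=x_2$ and $f=x_1$, respectively, with $p_1=p_2=\mu$.
\end{proof}

Hence no larger function of $M$ and $V$ can replace the bracket in \eqref{eq:hsb}. The linear bound in Corollary~\ref{co:hsb} has a simple reading: the fraction of the output entropy revealed by $\X_A$ is at most the scaled sensitivity divided by the output variance. In contrast to \eqref{eq:hsb}, it is nontrivial whenever $M>0$. For instance, take the AND of three uniform inputs and $A=\{1\}$, so that $M\approx0.138$ and $I_1(f)=1/4$. The lower bound on $I_1(f)$ from \eqref{eq:hsb} is about $0.025$, and the one from Theorem~\ref{th:opt} is about $0.149$.

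\subsection{A logarithmic gain}

In the extremal example, $p_1$ tends to zero with $M$. If the biases are fixed, a rare event has to be built from many inputs, and each of them contributes to the sensitivity. To quantify this, let
\[
\omega(b)\defeq\max\Big\{b\log\frac1b,\ (1-b)\log\frac1{1-b}\Big\},\qquad \omega(0)=\omega(1)=0.
\]
By \eqref{eq:elem}, $\omega(b)=b\log(1/b)$ for $b\le1/2$.

\begin{theorem}\label{th:log}
Let $\X$ be product distributed, and let $f$ be a Boolean function with $0<\mu\le1/2$ and $M>0$. Then
\begin{equation}\label{eq:log}
\sum_{i\in A}\omega(p_i)\,I_i(f)\ \ge\ \frac{1-\mu}{\log(1/\mu)}\;M\log\frac1{8M}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:log}.
\end{proof}

For a balanced function of uniform inputs, \eqref{eq:hsb} and \eqref{eq:chain} both state that $I_A(f)\ge M$, while \eqref{eq:log} states that $I_A(f)\ge M\log(1/(8M))$. Theorem~\ref{th:order} below shows that the factor $(1-\mu)/\log(1/\mu)$ cannot be increased for any $\mu$, even if the inputs in $A$ have a prescribed common bias. We do not claim that the constant $8$ is optimal.

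\section{Inputs with a common bias}\label{sec:iid}

In this section, $p_i=p$ for all $i\in A$. The size of $A$, the number of other inputs, and the biases of the other inputs are free.

Our constructions use the lexicographic order, in which $\x$ is larger than $\x'$ if $x_i>x_i'$ at the first coordinate where they differ. A \emph{segment} of $\{-1,+1\}^k$ or of $\{-1,+1\}^{\mathbb N}$ is a set that contains, with each vector, all larger ones. Segments are nested, and their indicators are increasing. In a finite cube, nonconstant indicators of segments are nested canalizing in their relevant variables. The probabilities of the segments of $\{-1,+1\}^k$ are spaced at most $\max\{p,1-p\}^k$ apart, so they become dense in $[0,1]$ as $k$ grows.

\subsection{The least possible sensitivity}

By negating inputs, we may assume here that $p\le1/2$.

\begin{definition}
Let $J_p(\mu,M)$ be the infimum of $I_A(f)$ over all $n$, $f$, $A$, and product distributions with $p_i=p$ for $i\in A$, subject to $\PR{f(\X)=1}=\mu$ and $\MI(f(\X);\X_A)=M$.
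\end{definition}

\begin{theorem}\label{th:order}
Let $p,\mu\in(0,1/2]$ and $0<M<h(\mu)$, and put $R\defeq\log(1/M)/\log(1/p)$. Then
\begin{equation}\label{eq:order}
\frac1{18}\cdot\frac{M(1+R)}{p\log(1/\mu)}\ \le\ J_p(\mu,M)\ \le\ 6\cdot\frac{M(1+R)}{p\log(1/\mu)} .
\end{equation}
Moreover, as $R\to\infty$, uniformly in $p$ and $\mu$,
\begin{equation}\label{eq:asym}
J_p(\mu,M)=(1+o(1))\,\frac{(1-\mu)\,M\log(1/M)}{p\log(1/p)\,\log(1/\mu)} .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:order}.
\end{proof}

The two terms of $1+R$ come from Theorems~\ref{th:opt} and~\ref{th:log}, respectively. For comparison, \eqref{eq:chain} yields $J_p(\mu,M)\ge M/h(p)$. According to \eqref{eq:order}, this is too small by a factor of order $\log(1/(pM))/\log(1/\mu)$.

\subsection{Uniform inputs and unate functions}

Now let $p\in(0,1)$, and give every coordinate of $\{-1,+1\}^{\mathbb N}$ the bias $p$. For each $b\in[0,1]$ there is a segment $\mathcal L_b$ of probability $b$, unique up to a null set. Define
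\[
T_p(b)\defeq\as(\mathcal L_b).
\]
At most one prefix of length $i-1$ leaves membership in $\mathcal L_b$ undecided, so $I_i(\mathcal L_b)\le\max\{p,1-p\}^{i-1}$. Also, $|I_i(\mathcal L_b)-I_i(\mathcal L_{b'})|\le|b-b'|/\min\{p,1-p\}$. Hence $T_p$ is continuous. For $p=1/2$, we have $T_{1/2}(b)=T_{1/2}(1-b)$, and $T_{1/2}(b)=2b+T_{1/2}(2b)/2$ if $b\le1/2$. Iteration shows that $T_{1/2}$ is twice the Takagi function:
\[
T_{1/2}(b)=\sum_{j\ge0}2^{1-j}\,\mathrm{dist}(2^jb,\mathbb Z).
\]

\begin{proposition}[{\cite{harper,hart} and \cite[Theorem 1.9]{ekl}}]\label{pr:iso}
Let all coordinates have bias $p$, and let $B\subseteq\{-1,+1\}^k$ have probability $b$. If $p=1/2$, or if $\one_B$ is increasing, then $\as(B)\ge T_p(b)$.
\end{proposition}

\begin{theorem}\label{th:exact}
Let $p,\mu\in(0,1)$ and $t>0$. Consider all $n$, $f$, $A$, and product distributions with $p_i=p$ for $i\in A$, such that $\PR{f(\X)=1}=\mu$ and $I_A(f)\le t$. If $p\ne1/2$, require also that $f$ be increasing in each variable in $A$. Then
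\begin{equation}\label{eq:exact}
\sup\,\MI(f(\X);\X_A)=h(\mu)-\min\big\{(b_2-b_1)h(w_1)+(b_3-b_2)h(w_3)\big\},
\end{equation}
where the minimum is over $0\le b_1\le b_2\le b_3\le1$ and $w_1,w_2,w_3\ge0$ with
\[
\sum_jw_j=1,\qquad\sum_jw_jb_j=\mu,\qquad\sum_jw_jT_p(b_j)\le t .
\]
If $p=1/2$ and $\mu$ is a dyadic rational, the supremum is unchanged when all $n$ inputs are required to be uniform.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:exact}.
\end{proof}

The two equations leave four free parameters, regardless of the number of inputs. The proof also describes nearly optimal functions: up to an event of arbitrarily small probability, the inputs outside $A$ select one of three segments, and $f$ tests whether $\X_A$ lies in it. After negating inputs, Theorem~\ref{th:exact} covers unate functions for which the activating value of each input in $A$ has probability $p$.

\section{Conclusion}

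For independent inputs, we obtained the optimal form of the inequality \eqref{eq:hsb} between determinative power and sensitivity. For inputs with a common bias, we found the order of the least possible sensitivity and its asymptotics for small information. For uniform inputs, and for increasing functions with any common bias, we found the exact trade-off.

We have not determined the exact trade-off for arbitrary functions at a fixed bias $p\ne1/2$. Segments are no longer always optimal in that case \cite{ekl}, so the proof of Theorem~\ref{th:exact} does not apply. Dependent inputs are another natural direction. The proof of the second inequality in \eqref{eq:opt}, with its left-hand side written as $\E[\Var(f(\X)\mid\X_{\bar A})]$, uses only that $\X_A$ is independent of $\X_{\bar A}$. It thus permits arbitrary dependence within each of the two groups.

\appendix
\section*{Appendices}

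\section{Proof of Lemma~\ref{le:rearr}}\label{ap:rearr}

Fix $s\in[0,1]$. Let $C$ be the set of $\x_A$ on which $q>s$, and let $c$ be its probability. The intersection of $C$ with $B_\Y$ has probability at most $\min\{\alpha,c\}$. By \eqref{eq:sections},
\[
\E[(q-s)_+]\le\E[\min\{\alpha,c\}]-sc=\int_0^c(\gamma(u)-s)\,du\le\int_0^1(\gamma(u)-s)_+\,du .
\]
Since $\E[q]=\int_0^1\gamma=\mu$, this is equivalent to $\E[\min\{q,s\}]\ge\int_0^1\min\{\gamma(u),s\}\,du$. The inequality $\E[h(q)]\ge\int_0^1h(\gamma)$ now follows from the identity
\[
h(x)=\frac1{\ln2}\int_0^1\frac{\min\{x,s\}-xs}{s(1-s)}\,ds .
\]
Suppose that the distinct sections are $B_1\subset\dots\subset B_k$, with probabilities $b_1<\dots<b_k$. Put $B_0=\emptyset$ and $b_0=0$. On $B_j\setminus B_{j-1}$ we have $q=\PR{\alpha\ge b_j}$, which is the value of $\gamma$ on $[b_{j-1},b_j)$. Moreover, $q=0$ outside $B_k$, and $\gamma=0$ on $[b_k,1)$. Thus $q$ and $\gamma$ have the same distribution, and equality holds. \qed

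\section{Proof of Theorem~\ref{th:opt}}\label{ap:opt}

For $x,y\ge0$, let
\[
F(x,y)\defeq(x+y)\log(x+y)-x\log x-y\log y=(x+y)\,h\!\left(\frac{x}{x+y}\right).
\]
This function is continuous, symmetric, and homogeneous of degree one, and it vanishes on the axes. For $x,y>0$, its second derivative in the direction $(\xi,\eta)$ is $-(\xi y-\eta x)^2/(xy(x+y)\ln2)$. So $F$ is strictly concave on every line segment in the quadrant that is not collinear with the origin.

Let $\psi(s)\defeq F(s,1)/\sqrt s$. Then $2s^{3/2}\psi'(s)=s\log(1+1/s)-\log(1+s)$, which is positive for $0<s<1$ by \eqref{eq:elem} with $b=s/(1+s)$. For $0<x\le y\le1$, we have $F(x,y)=\sqrt{xy}\,\psi(x/y)$ and $xy\le x/y\le1$. By symmetry, it follows that
\begin{equation}\label{eq:one}
F(x,y)\ge F(xy,1)\quad\text{for }0<x,y\le1,\quad\text{with equality only if }\max\{x,y\}=1.
\end{equation}
The main step is the following extension of \eqref{eq:one}.

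\begin{lemma}\label{le:step}
Let $\ell\colon[0,1)\to[0,\infty)$ be a nonincreasing right-continuous step function with $\int_0^1\ell\le1$, and suppose that
\[
r\defeq\int_0^1\!\!\int_0^1\min\{\ell(u),\ell(v)\}\,du\,dv=2\int_0^1u\,\ell(u)\,du
\]
lies in $(0,1)$. Then $\int_0^1F(\ell(u),1)\,du\ge F(r,1)$, with equality only if $\ell\equiv r$ or $\ell=r^{-1}\one_{[0,r)}$.
\end{lemma}

\begin{proof}
Write $\ell=\sum_jw_j\one_{[0,u_j)}$ with $w_j\ge0$ and $0<u_1<\dots<u_k\le1$. Keep the $u_j$ fixed, and let $w$ range over the polytope
\[
w\ge0,\qquad\sum_jw_ju_j^2=r,\qquad\sum_jw_ju_j\le1 .
\]
The integral $\int_0^1F(\ell,1)$ is strictly concave in $w$. It therefore suffices to prove the lemma at the vertices; at all other points the inequality is then strict. A vertex has either one positive coordinate, or two positive coordinates and $\int_0^1\ell=1$.

In the first case $\ell=w\one_{[0,u)}$, with $wu\le1$ and $wu^2=r$. By \eqref{eq:one}, the integral is $F(wu,u)\ge F(r,1)$. Equality requires $u=1$ or $wu=1$, which gives the two functions in the statement.

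In the second case, there are $0<u<v\le1$ and $y\in(0,1)$ such that $\ell$ equals $(1-y)/u$ on $[0,u)$, the smaller value $y/(v-u)$ on $[u,v)$, and zero afterwards. Then
\[
r=(1-y)u+y(u+v)=u+yv .
\]
The order of the two values is equivalent to $v>r$, and $u>0$ is equivalent to $v<r/y$. The integral equals $F(1-y,u)+F(y,v-u)=K(v)$, where
\[
K(s)\defeq F(1-y,\,r-ys)+F(y,\,(1+y)s-r),\qquad r\le s\le r/y .
\]
The function $K$ is strictly concave, and $K(r)=F(r,1)$ by homogeneity. We show that $K(v)>F(r,1)$.

If $y\ge r$, then $K(r/y)=F(y,r/y)\ge F(r,1)$ by \eqref{eq:one}, and the claim follows because $r<v<r/y$.

If $y<r$, consider
\[
K(1)=F(1-y,\,r-y)+F(y,\,1-r+y).
\]
As a function of $y\in[0,r]$, this expression is strictly concave, since $r<1$. It equals $F(r,1)$ at both $y=0$ and $y=r$. Thus $K(1)>F(r,1)$, and the claim follows because $r<v\le1$.
\end{proof}

\paragraph{The inequalities.}
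By \eqref{eq:fourier}, the left-hand side of \eqref{eq:opt} is $\sum_S|S\cap A|\hat f(S)^2$, which proves the first inequality. Also by \eqref{eq:fourier},
\[
\sum_{S\cap A\ne\emptyset}\hat f(S)^2=4\mu(1-\mu)-4\Var(\alpha)=4\E[\alpha(1-\alpha)]=4(1-\mu)a,
\]
where $a\defeq\mu-\Var(\alpha)/(1-\mu)\in[0,\mu]$. We have to show that $M\le Z_\mu(a)$. This is trivial for $a=\mu$. For $a=0$, the output is a function of $\Y$, so $M=0$. Assume that $0<a<\mu$.

Let the step function $\gamma$ take the values $c_1>c_2>\cdots$ on intervals of lengths $l_1,l_2,\dots$. For each $c_j<1$, let $\ell$ take the value $c_j/(1-c_j)$ on an interval of length $l_j(1-c_j)/(1-\mu)$, and arrange these intervals in order. Their lengths sum to one, and
\begin{equation}\label{eq:mass}
\int_0^1\ell=\frac1{1-\mu}\int_{\{\gamma<1\}}\gamma\ \le\ \frac{\mu}{1-\mu}\ \le\ 1 .
\end{equation}
Since $\iint\min\{\gamma(u),\gamma(v)\}\,du\,dv=\iint\PR{\alpha>\max\{u,v\}}\,du\,dv=\E[\alpha^2]$, the parameter in Lemma~\ref{le:step} is
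\[
r=\frac{\sum_{j,k}l_jl_k(\min\{c_j,c_k\}-c_jc_k)}{(1-\mu)^2}=\frac{\Var(\alpha)}{(1-\mu)^2}=\frac{\mu-a}{1-\mu}\in(0,1).
\]
Here the terms with $c_j=1$ or $c_k=1$ vanish. Lemmas~\ref{le:rearr} and~\ref{le:step} and the homogeneity of $F$ give
\begin{equation}\label{eq:chainproof}
H(f(\X)\mid\X_A)\ge\int_0^1h(\gamma)=(1-\mu)\int_0^1F(\ell,1)\ge F(\mu-a,1-\mu)=h(\mu)-Z_\mu(a),
\end{equation}
as required.

\paragraph{The cases of equality.}
By \eqref{eq:or}, the functions in the statement give equality in the second inequality of \eqref{eq:opt}. Conversely, assume equality and $0<M<h(\mu)$. Then $0<a<\mu$, and both inequalities in \eqref{eq:chainproof} are equalities. Lemma~\ref{le:step} leaves two possibilities.

If $\ell\equiv r$, the only value of $\gamma$ other than $1$ is $c=r/(1+r)$. So $\alpha$ equals $1$ with probability $c$, and some fixed $b<1$ otherwise. Hence $q=c+(1-c)q_0$, where $q_0$ is a weighted average of the indicators of the sections of probability $b$. By strict concavity, $h(q)\ge(1-q_0)h(c)$, with equality only where $q_0\in\{0,1\}$. But $\E[h(q)]=\int_0^1h(\gamma)=(1-b)h(c)$ and $\E[q_0]=b$. Thus $q_0\in\{0,1\}$ everywhere, so all these sections coincide. Every other section is the full cube, which means that $f=f_1(\x_A)\vee f_2(\x_{\bar A})$.

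If $\ell=r^{-1}\one_{[0,r)}$, equality holds throughout \eqref{eq:mass}. Thus $\mu=1/2$, and $\gamma$ takes one value in $(0,1)$ and the value $0$. So $\alpha$ takes exactly two values, one of which is $0$. The integral $\int_0^1h(\gamma)$ is unchanged when $\alpha$ is replaced by $1-\alpha$, and the preceding argument applies to $-f$.

Finally, for $f=f_1\vee f_2$, the gap in the first inequality of \eqref{eq:opt} is, by \eqref{eq:or} and \eqref{eq:fourier},
\[
\frac{1-\mu}{1-b}\sum_{S\ne\emptyset}(|S|-1)\hat f_1(S)^2 .
\]
It vanishes if and only if $f_1$ is affine. As $M>0$, the function $f_1$ is nonconstant, and an affine function with two relevant variables takes at least three values. So the gap vanishes if and only if $f_1=\pm x_i$. \qed

\section{Proof of Theorem~\ref{th:log}}\label{ap:log}

For $G\ge0$, let $\Ent(G)\defeq\E[G\ln G]-\E[G]\ln\E[G]$. We use two classical facts \cite[Chapter 4]{blm}. The functional $\Ent$ is convex. For independent inputs, $\Ent(G)\le\sum_i\E[\Ent_i(G)]$, where $\Ent_i$ is taken over input $i$ with the others fixed.

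Let $B$ be a set of values of $\X_A$ with probability $b$. Then $\Ent_i(\one_B)$ vanishes unless flipping input $i$ changes $\one_B$, and in that case it is at most $\omega(p_i)\ln2$. Applying the second fact to $B$ and to its complement yields the usual weak edge-isoperimetric inequality, $\sum_{i\in A}\omega(p_i)I_i(B)\ge\omega(b)$. By \eqref{eq:sections}, the left-hand side of \eqref{eq:log} is therefore at least $\E[\omega(\alpha)]$.

We pass to natural units. Put
\[
m\defeq M\ln2,\qquad W\defeq\E[\omega(\alpha)]\ln2,\qquad\kappa\defeq\kappa(\mu),\qquad\Lambda\defeq\ln\frac1{8M}.
\]
It suffices to prove
\begin{equation}\label{eq:goal}
W\ge m\Lambda/\kappa ,
\end{equation}
and we may assume that $\Lambda>0$. Define
\[
D(x)\defeq x\ln\frac x\mu+(1-x)\ln\frac{1-x}{1-\mu},\qquad
\phi(x)\defeq\frac{D(x)}{x-\mu},\qquad\theta(t)\defeq\cosh t-1,
\]
with $\phi(\mu)\defeq0$. Then, by \eqref{eq:sections},
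\begin{equation}\label{eq:cov}
m=\E[D(q)]=\Cov(q,\phi(q))=\E_\Y\big[\Cov(\one_{B_\Y},\phi(q))\big],
\end{equation}
where the covariances are over $\X_A$. The next two lemmas will bound the contribution of each section.

\begin{lemma}\label{le:cov}
For $0<b\le1/2$,
\begin{equation}\label{eq:nine}
2b(1-b)\,\theta(\kappa(b))\ge\tfrac9{16}.
\end{equation}
Consequently, if a random variable $U$ satisfies $\E[\theta(U)]\le1/4$, then $|\Cov(\one_B,U)|\le\omega(\PR{B})\ln2$ for every event $B$.
\end{lemma}

\begin{proof}
We have $\ln\frac1{b(1-b)}=(1-b)\kappa(b)+b\,\kappa(1-b)\le\kappa(b)$ and $\kappa(b)\ge\ln4$. Since $2\theta(t)=e^t(1-e^{-t})^2$, this gives \eqref{eq:nine}.

For the second claim, we may assume that $0<b\defeq\PR{B}\le1/2$. Let $s$ and $t$ be the conditional means of $U$ on $B$ and on its complement. By Jensen's inequality,
\begin{align*}
\tfrac{25}{16}\ge(\E\cosh U)^2\ge\E[e^U]\,\E[e^{-U}]
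&\ge\big(be^s+(1-b)e^t\big)\big(be^{-s}+(1-b)e^{-t}\big)\\
&=1+2b(1-b)\theta(s-t).
\end{align*}
Comparison with \eqref{eq:nine} shows that $|s-t|\le\kappa(b)$. Hence $|\Cov(\one_B,U)|=b(1-b)|s-t|\le b\ln(1/b)$.
\end{proof}

\begin{lemma}\label{le:phi}
For all $x\in[0,1]$, we have $|\phi(x)|\le\kappa$ and $\theta(\phi(x))\le D(x)/\mu$.
\end{lemma}

\begin{proof}
Since $D$ is convex and $D(\mu)=0$, the function $\phi$ is increasing. Its extreme values are $\phi(0)=-\kappa(1-\mu)\ge-\ln4$ and $\phi(1)=\kappa\ge\ln4$. This proves the first claim.

Let $x\ne\mu$ and $w\defeq|x-\mu|/\mu$, and put $\eta(t)\defeq\theta(t)/t$. By its power series, $\eta$ is increasing and convex on $[0,\infty)$, with $\eta(0)=0$. As $D(x)/\mu=w|\phi(x)|$, the second claim is that $\eta(|\phi(x)|)\le w$. We have
\[
\phi(x)=\int_0^1D'(\mu+s(x-\mu))\,ds,\qquad D'(t)=\ln\frac t\mu+\ln\frac{1-\mu}{1-t}.
\]
The function $D'$ is concave on $(0,1/2]$, so $-\phi$ is convex on $[0,\mu]$. Thus $|\phi(x)|\le w\ln4$ for $x<\mu$. For $x>\mu$, put $z\defeq(x-\mu)/(1-\mu)\le\min\{1,w\}$. Jensen's inequality for the first term of $D'$ and a series expansion for the second give
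\[
0\le\phi(x)\le\ln(1+w/2)+\sum_{j\ge1}\frac{z^j}{j(j+1)}\le\ln(1+w/2)+\min\{1,w\}.
\]
If $w\le1$, then $|\phi(x)|\le3w/2$ on either side of $\mu$. So $\eta(|\phi(x)|)\le w\,\eta(3/2)<w$, because $\cosh(3/2)<5/2$. If $w>1$, then $x>\mu$ and $\phi(x)\le t\defeq1+\ln(1+w/2)$. Here $t>1.4$, and
\[
\theta(t)=\frac e2\Big(1+\frac w2\Big)+\frac{e^{-t}}2-1\le0.5+0.7w\le1.2w .
\]
Hence $\eta(\phi(x))\le\eta(t)<w$.
\end{proof}

We now prove \eqref{eq:goal}. Note that $me^\Lambda=(\ln2)/8$.

\paragraph{The case $m\le\mu/4$.}
Let $\lambda\defeq\Lambda/\kappa$ and $U\defeq\lambda\phi(q)$. If $\lambda\le1$, Lemma~\ref{le:phi} gives $\E[\theta(U)]\le m/\mu\le1/4$. If $\lambda>1$, the ratio $\theta(\lambda t)/\theta(t)=\sinh^2(\lambda t/2)/\sinh^2(t/2)$ is increasing in $t>0$, because $t\coth t$ is increasing. Lemma~\ref{le:phi} and \eqref{eq:nine} then give
\[
\E[\theta(U)]\le\frac{\theta(\Lambda)}{\theta(\kappa)}\cdot\frac m\mu\le\frac{me^\Lambda}{2\mu\,\theta(\kappa)}\le\frac{16}9\cdot\frac{\ln2}8<\frac14 .
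\]
In both cases, Lemma~\ref{le:cov} applies to every section, and \eqref{eq:cov} yields $\lambda m\le W$.

\paragraph{The case $m>\mu/4$.}
Split $D=D_1+D_0$, where $D_1(x)\defeq x\ln(x/\mu)-x+\mu$. By Taylor's formula,
\[
\frac{D_1(x)}{(x-\mu)^2}=\int_0^1\frac{(1-s)\,ds}{\mu+s(x-\mu)},\qquad
\frac{D_0(x)}{(x-\mu)^2}=\int_0^1\frac{(1-s)\,ds}{1-\mu-s(x-\mu)} .
\]
So $D_0/D_1$ is increasing, and its value at $x=1$ is $1/(\kappa-1)$. Therefore $D_1\ge(1-1/\kappa)D$. By the convexity of $\Ent$ and \eqref{eq:sections},
\[
W\ge\E[\alpha\ln(1/\alpha)]=\E_\Y[\Ent(\one_{B_\Y})]\ge\Ent(q)=\E[D_1(q)]\ge\frac{m(\kappa-1)}{\kappa}.
\]
Finally, $\Lambda<\ln(1/\mu)+\ln((\ln2)/2)<\kappa-1$, since $(\ln2)/2<1/e$. This proves \eqref{eq:goal}. \qed

\section{Proof of Theorem~\ref{th:order}}\label{ap:order}

Write $J\defeq J_p(\mu,M)$, $L\defeq\log(1/\mu)\ge1$, and $a\defeq Z_\mu^{-1}(M)\in(0,\mu)$. By \eqref{eq:elem}, $h(\mu)\le2\mu L$, so \eqref{eq:zbounds} gives
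\begin{equation}\label{eq:abounds}
\frac M{2L}\le a\le\frac ML .
\end{equation}

\paragraph{Lower bounds.}
Theorem~\ref{th:opt} gives $pJ\ge(1-\mu)a\ge M/(4L)$. Since $\log(1/p)\ge1$, Theorem~\ref{th:log} gives
\[
pJ\ge\frac{(1-\mu)M}{L}\,(R-3).
\]
This is the lower bound in \eqref{eq:asym}. The lower bound in \eqref{eq:order} follows from $\max\{1/4,(R-3)/2\}\ge(1+R)/18$.

\paragraph{The sensitivity of a segment.}
We claim that every segment $B$ of a finite cube with probability $b\in(0,1)$ satisfies
\begin{equation}\label{eq:lex}
p\,\as(B)\le b\,(\log_pb+3).
\end{equation}
The set $B$ consists of all vectors that are lexicographically larger than some vector $\mathbf z$. Partition it according to the first coordinate that differs from $\mathbf z$. This gives subcubes $C_1,C_2,\dots$, where $C_j$ has $j-1$ coordinates fixed to $-1$ and $k_j$ coordinates fixed to $+1$, with $k_1\le k_2\le\cdots$. Thus $b=\sum_jp^{k_j}(1-p)^{j-1}$, and $p^{k_1}\le b\le p^{k_1-1}$.

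Since $\one_B$ is increasing, $pI_i(B)$ is the probability that the input lies in $B$ and leaves $B$ when coordinate $i$ is flipped. For a point of $C_j$, only the $k_j$ coordinates fixed to $+1$ can have this effect. Hence
\[
p\,\as(B)\le k_1b+\sum_j(k_j-k_1)\,p^{k_j}(1-p)^{j-1}.
\]
The terms with $k_j-k_1\le1$ contribute at most $b$. Since $dp^d\le2p^2$ for integers $d\ge2$, the others contribute at most $p^{k_1}\cdot2p^2/p\le b$. Together with $k_1\le\log_pb+1$, this proves \eqref{eq:lex}.

\paragraph{Upper bounds.}
Choose a segment $B$ of a finite cube with probability $b\in(a,\mu)$. Let $f$ be the OR of the event $\X_A\in B$ and one further input of bias $(\mu-b)/(1-b)$. By \eqref{eq:or}, its mutual information is $Z_\mu(b)>M$, and $I_A(f)=\frac{1-\mu}{1-b}\as(B)$.

To make the information equal to $M$, add two inputs outside $A$, with biases $\tau$ and $\mu$. Output $f$ if the first of them is $+1$, and output the second otherwise. This preserves $\mu$, multiplies $I_A(f)$ by $\tau$, and replaces $q$ by $\tau q+(1-\tau)\mu$. By continuity, the information equals $M$ for some $\tau\in(0,1)$. Letting $b$ decrease to $a$ and using \eqref{eq:lex} and \eqref{eq:abounds}, we obtain
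\begin{equation}\label{eq:upper}
pJ\le\frac{1-\mu}{1-a}\,a\,(\log_pa+3)\le\frac{1-\mu}{1-a}\cdot\frac ML\left(R+\frac{\log(2L)}{\log(1/p)}+3\right).
\end{equation}
With $\psi$ from Appendix~\ref{ap:opt}, we have $M\le h(\mu)=\sqrt{\mu(1-\mu)}\,\psi(\mu/(1-\mu))\le2\sqrt\mu$. Thus $L\le2\log(2/M)$, and
\[
\log(2L)\le2+\log\log(2/M)\le3+\log(1/M).
\]
So the bracket in \eqref{eq:upper} is at most $2R+6$. As $a<\mu$, the upper bound in \eqref{eq:order} follows. If $R\to\infty$, then $a\le M\le2^{-R}\to0$ and $\log(2L)/\log(1/M)\to0$, uniformly in $p$ and $\mu$. The bracket is then $(1+o(1))R$, which completes the proof of \eqref{eq:asym}. \qed

\section{Proof of Theorem~\ref{th:exact}}\label{ap:exact}

The feasible set in \eqref{eq:exact} is compact, because $T_p$ is continuous. It is nonempty, since we may put mass $1-\mu$ at $0$ and mass $\mu$ at $1$. So the minimum exists; denote it by $H^*$. For a probability distribution $\nu$ on $[0,1]$, let
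\[
\mathcal H(\nu)\defeq\int_0^1h\big(\nu((u,1])\big)\,du .
\]
This functional is concave. If $\nu$ has masses $w_1,w_2,w_3$ at $b_1\le b_2\le b_3$, then $\mathcal H(\nu)$ is the expression minimized in \eqref{eq:exact}.

\paragraph{Upper bound.}
Let $f$ be admissible, and let $\nu$ be the distribution of $\alpha$. If $f$ is increasing in the variables in $A$, so is the indicator of every section. Proposition~\ref{pr:iso} and \eqref{eq:sections} therefore give
\[
\int b\,d\nu(b)=\mu,\qquad\int T_p(b)\,d\nu(b)\le I_A(f)\le t .
\]
Consider all probability distributions on the finite support of $\nu$ that give these two integrals the same values as $\nu$ does. They form a polytope defined by nonnegativity and three linear equations, so each vertex has at most three atoms. The concave functional $\mathcal H$ attains its minimum at a vertex, and hence $\mathcal H(\nu)\ge H^*$. By Lemma~\ref{le:rearr}, $\MI(f(\X);\X_A)\le h(\mu)-H^*$.

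\paragraph{Lower bound.}
Let $(b_j,w_j)_{j\le3}$ attain $H^*$, and let $0<\varepsilon<1$. For large $k$, choose probabilities $b_j'$ of segments of $\{-1,+1\}^k$ within $\varepsilon$ of $b_j$, and numbers $w_j'\ge0$ within $\varepsilon$ of $(1-\varepsilon)w_j$. If the approximations are close enough, then
\[
\sum_jw_j'T_p(b_j')\le t,\qquad
\mu-\sum_jw_j'b_j'>0,\qquad
1-\mu-\sum_jw_j'(1-b_j')>0 .
\]
Indeed, for $b_j'=b_j$ and $w_j'=(1-\varepsilon)w_j$, the first expression is at most $(1-\varepsilon)t$, and the other two equal $\varepsilon\mu$ and $\varepsilon(1-\mu)$. Let $\nu_\varepsilon$ have mass $w_j'$ at $b_j'$, and add the second and third expressions as masses at $1$ and $0$, respectively. This is a probability distribution with mean $\mu$.

Any finitely supported distribution is the distribution of a function of finitely many independent biased bits. Let $\alpha(\Y)$ have distribution $\nu_\varepsilon$, let $A=[k]$, and put $f(\x_A,\y)=1$ exactly if $\x_A$ lies in the segment of probability $\alpha(\y)$. Then $f$ is increasing in the variables in $A$, and $\PR{f(\X)=1}=\mu$. Since $T_p(0)=T_p(1)=0$, we have $I_A(f)=\sum_jw_j'T_p(b_j')\le t$. The sections are nested, so Lemma~\ref{le:rearr} gives
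\[
\MI(f(\X);\X_A)=h(\mu)-\mathcal H(\nu_\varepsilon).
\]
As $\varepsilon\to0$, we have $\nu_\varepsilon((u,1])\to\sum_{j\colon b_j>u}w_j$ for all $u\notin\{b_1,b_2,b_3\}$. By bounded convergence, $\mathcal H(\nu_\varepsilon)\to H^*$, which proves \eqref{eq:exact}.

If $p=1/2$ and $\mu$ is dyadic, choose the $w_j'$ dyadic as well. Then all masses of $\nu_\varepsilon$ are dyadic, and $\Y$ can be taken to be uniform. \qed

\end{document}
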